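# The Convergence Rate of Good-Turing Estimators for First-Order Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Good-Turing method estimates the probability of a set that depends on the sample, such as the set of unseen words. It deletes each observation in turn and asks whether that observation falls in the set defined by the others. We show that this works for every set defined by a first-order formula whose quantifiers range over the sample. The space, the distribution and the measurable atomic predicates are arbitrary. For $m$ independent draws and a fixed formula with $q$ alternating blocks of quantifiers, the error is

$$O\left(\sqrt{(\ln m)^{q-1}\ln(2/\delta)/m}\right)$$

with probability at least $1-\delta$. For every $q$, the power of $\ln m$ is the best possible for this estimator in the worst case. Every estimator needs a power that grows linearly with $q$. If sums and products over the sample are allowed, there are sets whose mass no estimator can approximate. The main tool is a Khintchine inequality in which each coefficient is computed from the other signs by a bounded-depth circuit.

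## 1 INTRODUCTION

Good [10] showed that the total probability of the words seen $k$ times in a sample can be estimated, with little bias, from the number of words seen $k+1$ times. McAllester and Schapire [17] supplied confidence intervals that hold for every distribution and depend only logarithmically on the confidence parameter. Their bounds were sharpened in [7, 16]. These results use the fact that the counts of different words are nearly independent.

Language models need the probabilities of more complicated sets. A back-off model [13] asks whether the next trigram is new although its final bigram is not. Kneser-Ney smoothing [14] asks how many different words have preceded a given word. A model based on similarity may ask whether the next word has been seen in some context that resembles the present one. For such sets, one observation can change the status of almost every possible outcome. The Good-Turing recipe still applies to each of them. The question is when it can be trusted.

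There are several partial answers. Stability under deletion bounds the mean squared error [6]. Chatterjee, Diaconis and Holmes [5] verify such stability for convex hulls, partial orders and other examples. Maurer [15] gives a mean square bound for the missing mass in a metric space, and asks whether an exponential bound exists. General exponential bounds are known under uniform stability [4, 19], which an indicator function does not have in any useful sense. Feldman, Kale, Majid and Talwar [9] treat arbitrary sample-dependent sets, with a bound that grows with the size of the vocabulary.

In this paper we give a condition that can be read off the definition of the set. It is enough that the definition use only Boolean connectives and the phrases "for some observation" and "for every observation". The error then has Gaussian tails, and its worst-case scale is determined by the number of quantifier alternations. A mean square bound of this kind could be obtained by combining [6] with Boppana's bound on the average sensitivity of circuits [3]. The confidence interval requires a new inequality.

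That inequality concerns predicting each of $n$ bits from the others. Meir and Wigderson [18] and Smal and Talebanfard [23] studied this problem for decision trees. Viola [25] studied it for circuits of depth $d$ and size $g$. He showed that if the bits have entropy at least $n-a$, then at most $O(2^d a\log^{d+1}g)/\gamma^5$ of them can be predicted with advantage $\gamma$. For $g\ge n$ we obtain $a\,O(\log g)^{d-1}/\gamma^2$, which is optimal for fixed $d$. The exponent 2 is what corresponds to the rate $m^{-1/2}$.

## 2 GOOD-TURING ESTIMATORS FOR QUERIES

Let $P$ be an unknown distribution on a measurable space $V$, whose elements we call *words*. The sample $S=(X_1,\dots,X_m)$, with $m\ge2$, is drawn independently from $P$. We call its positions *items*, so two items may carry the same word. Let $S_{-i}$ be the sample without item $i$. As in [17], $\forall^\delta S\;\Phi$ means that $\Phi$ holds with probability at least $1-\delta$. We write $\|\cdot\|_p$ for the $L_p$ norm, and $C$ for absolute constants that may change from line to line.

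A *query* of *depth* $q\ge1$ and *width* $r$ is a formula

$$\varphi(x)\;=\;Q_1\bar y_1\;Q_2\bar y_2\cdots Q_q\bar y_q\;\;\psi(x,\bar y_1,\dots,\bar y_q).$$

The $Q_j$ are alternately $\exists$ and $\forall$, starting with either. The $\bar y_j$ are nonempty tuples of variables that range over items, with $r$ variables in all. The predicate $\psi$ is any measurable condition on the word $x$, on the words carried by the quantified items, and on which variables denote the same item. Every first-order formula that quantifies over items can be put in this form.

Let $f(x,S)$ be 1 if $\varphi(x)$ holds in $S$, and 0 otherwise. The *mass* of the query and its *Good-Turing estimate* are

$$M_\varphi=\int f(x,S)\,dP(x),\qquad G_\varphi=\frac1m\sum_{i=1}^m f(X_i,S_{-i}).$$

Both are linear in $f$, so error bounds extend to signed sums of queries. Here are some examples.

* "At least $k$ items carry the word $x$" has depth 1 and width $k$. The difference of two such queries gives the words seen exactly $k$ times. Its estimate is the familiar $(k+1)/m$ times the number of words seen $k+1$ times.
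* For bigrams, consider "$(u,v)$ is unseen, $u$ has had exactly $k$ different successors, and $v$ has had exactly $l$ different predecessors". This is a signed sum of eight queries of depth 1.
* "Some word that has preceded $v$ has also preceded every word that has followed $u$" has depth 3.
* In a metric space, "no item is within distance 1 of $x$" has depth 1 and width 1.

A *$(q,w)$-circuit* has $q+1$ layers of gates, alternately AND and OR, with one output gate. A gate in the bottom layer reads at most $w$ literals. Any other gate reads arbitrarily many gates of the layer below. The *size* is the number of gates outside the bottom layer. Thus a $(1,w)$-circuit is a DNF or CNF of width $w$. The next lemma is the standard translation of formulas into circuits [12].

**Lemma 1** *Fix a query of depth $q$ and width $r$, a word $x$, and a pool of $2m$ items. For $z\in\{0,1\}^{2m}$, let $S_z$ consist of the items $a$ with $z_a=1$. Then $z\mapsto f(x,S_z)$ is computed by a $(q,r)$-circuit of size at most $2(2m)^{r-1}$.*

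**Proof:** Let the variables range over the whole pool, and guard each quantifier by the condition that its items are present. Move the guards inside all the quantifiers. For each assignment of the variables, the resulting quantifier-free part depends on at most $r$ bits of $z$. Write it as a DNF if $Q_q=\exists$, and as a CNF otherwise.

Now replace the quantifier blocks by OR and AND gates, merging the innermost block with these DNFs or CNFs. There is one gate outside the bottom layer for each assignment to the first $j$ blocks, for $0\le j<q$. Their number is at most $\sum_{j<r}(2m)^j\le2(2m)^{r-1}$. ∎

## 3 CONVERGENCE FOR EVERY QUERY

Our main result is the following.

**Theorem 2** *Let $\varphi$ have depth $q$ and width $r$, and put $\kappa=r(Cr\ln m)^{q-1}$. For every distribution $P$ and every $\delta\in(0,1)$,*

$$\forall^\delta S\qquad |G_\varphi-M_\varphi|\;\le\;C\sqrt{\frac{\kappa\ln(2/\delta)}{m}}+C\,\frac{\kappa\ln m}{m}.$$

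For fixed $q$ and $r$, the second term is absorbed by the first. The bound does not depend on $V$, $P$ or $\psi$. At depth 1 the leading term has no factor of $\ln m$, so the last example above answers Maurer's question. The theorem does not say that $M_\varphi$ is close to a constant. Both $M_\varphi$ and $G_\varphi$ may have variance near $1/4$, but they move together.

The proof uses a second sample to reduce the problem to random signs. Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $K\ge2$ be the absolute constant of Theorem 5 below.

**Theorem 3** *Let $g_1,\dots,g_n:\{-1,1\}^n\to\{0,1\}$ be computed by $(q,w)$-circuits of total size at most $N$, where $N\ge n$. Suppose that $g_i$ does not depend on $\varepsilon_i$. Put $\ell=\lceil\log_2 2N\rceil$ and $\kappa=w(K\ell)^{q-1}$. Then for all $p\ge2$,*

$$\Big\|\sum_{i=1}^n\varepsilon_i\,g_i(\varepsilon)\Big\|_p\le 11\sqrt{p\,n\,\kappa}.$$

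Some restriction on the $g_i$ is needed. If $g_i$ is the parity of the other signs, the sum is always of order $n$.

We first treat $q=1$. The idea is to hold out a random set of coordinates and make the $g_i$ ignore them, so that the ordinary Khintchine inequality applies. Related random splittings appear in [4, 23]. Ignoring coordinates introduces an error. We show that this error is a sum of the same kind as the original, with a small coefficient, so it can be absorbed.

For this we need a class that is closed under taking the error. A *list of width $w$* is a finite sequence of pairs $(T,a_T)$. Each term $T$ is a conjunction of at most $w$ literals, each value $a_T$ lies in $[-1,1]$, and the last term is empty. The list outputs the value of its first satisfied term. A DNF or CNF of width $w$ is such a list.

**Lemma 4** *If $g_1,\dots,g_n$ are lists of width $w$ and $g_i$ does not mention $\varepsilon_i$, then $\|\sum_i\varepsilon_ig_i\|_p\le5\sqrt{pnw}$ for all $p\ge2$.*

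**Proof:** Fix $n$ and $p$. Let $A$ be the supremum of $\|\sum_i\varepsilon_ig_i\|_p/\sqrt{pnw}$ over all $w\ge1$ and all such families. It is finite, because the sum is at most $n$ in absolute value.

For a list $g$ and a set $R$ of coordinates, let $g^R$ be the list obtained by removing every term that mentions a coordinate in $R$. For $1\le u\le w$ define

$$\partial_u g(\varepsilon)=g(\varepsilon)-g^{\{v\}}(\varepsilon),$$

where $v$ is the $u$th coordinate mentioned by the first term that $\varepsilon$ satisfies. If that term mentions fewer than $u$ coordinates, put $\partial_ug(\varepsilon)=0$. Removing terms can change the output only if the first satisfied term is removed. Hence

$$\sum_{v=1}^n\big(g-g^{\{v\}}\big)=\sum_{u=1}^w\partial_ug. \tag{1}$$

The function $\frac12\partial_ug$ is a list of width $2w$. To see this, take each term $T$ that has a $u$th coordinate $v$. Replace it by the run of terms $T\wedge T'$, with values $(a_T-a_{T'})/2$, where $T'$ goes through $g^{\{v\}}$ in order. Give the other terms the value 0. The last $T'$ is empty, so some term of the run is satisfied exactly when $T$ is. The new list mentions no new coordinates.

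Let $R_t$ contain each coordinate independently with probability $t$. For fixed $\varepsilon$,

$$\frac{d}{dt}\,\mathbb E\,g^{R_t}=\frac1{1-t}\,\mathbb E\sum_v\big(g^{R_t\cup\{v\}}-g^{R_t}\big).$$

Integrate up to $\tau=1/(8w)$ and apply Eq. (1) to $g^{R_t}$. This gives

$$\sum_i\varepsilon_ig_i=\mathbb E_R\sum_i\varepsilon_ig_i^{R_\tau}+\int_0^\tau\frac{1}{1-t}\sum_{u=1}^w\mathbb E_R\sum_i\varepsilon_i\,\partial_u\big(g_i^{R_t}\big)\,dt. \tag{2}$$

By Minkowski's inequality and the definition of $A$, the integral has norm at most

$$\frac{\tau}{1-\tau}\cdot w\cdot2A\sqrt{2pnw}\;\le\;\frac{2\sqrt2}{7}\,A\sqrt{pnw}.$$

The list $g_i^{R_\tau}$ does not depend on whether $i\in R_\tau$. So the first term of Eq. (2) equals

$$\tau^{-1}\,\mathbb E_R\sum_{i\in R_\tau}\varepsilon_ig_i^{R_\tau}.$$

Given $R_\tau$, these coefficients depend only on the signs outside $R_\tau$. Khintchine's inequality bounds the norm of the inner sum by $\sqrt{p|R_\tau|}$. The first term therefore has norm at most $\sqrt{pn/\tau}=\sqrt{8pnw}$.

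Taking the supremum gives $A\le\sqrt8+(2\sqrt2/7)A$, so $A<5$. ∎

To reduce the depth we use Håstad's multi-switching lemma [11, Lemma 3.8]; see also [24]. A *$\rho$-restriction* leaves each coordinate free with probability $\rho$ and fixes it uniformly at random otherwise, independently across coordinates.

**Theorem 5 (Håstad)** *There is an absolute constant $K\ge2$ with the following property. Take at most $N$ DNFs or CNFs of width $w$, and integers $\ell\ge\log_22N$ and $t\ge1$. Apply a $\rho$-restriction with $\rho=1/(Kw)$. Except with probability $N2^{-t}$, there is a single decision tree of depth at most $t$ on the free coordinates such that, at each of its leaves, every one of the formulas is computed by a decision tree of depth at most $\ell$.*

The common tree matters here. On a rare event all the $g_i$ may be complicated at once, but then a few coordinates are responsible, and we can afford to discard them.

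**Proof of Theorem 3:** Write $Z=\sum_i\varepsilon_ig_i$. Keeping $N$ and $\ell$ fixed, we prove by induction on $q$ that

$$\|Z\|_p\le5\sqrt{pn\kappa}+a_q\,p\kappa,\qquad a_q=3\sum_{j=0}^{q-2}(K\ell)^{-j}\le6. \tag{3}$$

This suffices. If $p\kappa\le n$, the right side is at most $11\sqrt{pn\kappa}$. Otherwise $|Z|\le n\le\sqrt{pn\kappa}$.

For $q=1$, substitute $\varepsilon_i=1$ in the formula for $g_i$ and apply Lemma 4.

Let $q\ge2$. Let $R$ contain each coordinate independently with probability $\rho=1/(Kw)$, and put $Z_R=\sum_{i\in R}\varepsilon_ig_i$. Then $Z=\rho^{-1}\mathbb E_RZ_R$. The set $R$ and the signs outside it form a $\rho$-restriction. Apply Theorem 5, with $t=\lceil(p+1)\ell\rceil$, to the DNFs and CNFs formed by the lowest two layers of all the circuits. The event $F$ that it fails has probability at most $2^{-p\ell}\le n^{-p}$.

Suppose that $F$ does not occur, and condition on the leaf of the common tree that $\varepsilon$ reaches. The unread signs in $R$ remain independent and uniform. Each of the lowest formulas is now both a DNF and a CNF of width $\ell$. Choose the form that merges with the layer above it. Every $g_i$ then has a $(q-1,\ell)$-circuit, and the total size has not increased.

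The coordinates read by the tree contribute at most $t$ to $|Z_R|$. The induction hypothesis applies to the rest, with $\kappa'=\ell(K\ell)^{q-2}=\rho\kappa$. Thus, for fixed $R$,

$$\|Z_R\|_p\le n\Pr(F\mid R)^{1/p}+t+5\sqrt{p|R|\kappa'}+a_{q-1}\,p\kappa'.$$

Average over $R$ using Jensen's inequality, and divide by $\rho$:

$$\|Z\|_p\le Kw(1+t)+5\sqrt{pn\kappa}+a_{q-1}\,p\kappa.$$

Finally, $Kw(1+t)\le3pwK\ell=3(K\ell)^{2-q}p\kappa$. This proves Eq. (3). ∎

We also need to know that one deletion rarely changes a query. Let $\operatorname{sens}(g,\varepsilon)$ be the number of coordinates whose reversal changes $g(\varepsilon)$. Bounds like the following are known [3, 24]. We include the short proof.

**Lemma 6** *Let $g$ have a $(q,w)$-circuit of size at most $N$, where $N\ge n$. With $\kappa$ as in Theorem 3, $\|\operatorname{sens}(g,\varepsilon)\|_p\le Cp\kappa$ for all $p\ge2$.*

**Proof:** With $R$ as above, let $s_R$ count the sensitive coordinates in $R$. Then $\operatorname{sens}(g,\varepsilon)=\rho^{-1}\mathbb E_Rs_R$.

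If $q=1$, apply Theorem 5 to the single formula $g$ with $\ell=1$. Sensitivity is at most decision tree depth, so $\Pr(s_R>t+1)\le2^{-t}$. Hence $\|s_R\|_p\le Cp$, which proves the claim.

If $q\ge2$, repeat the induction above. At a leaf of the common tree, $s_R$ is at most $t$ plus the sensitivity of the restricted function. Each step therefore adds at most $3(K\ell)^{2-q}$ to the constant, for a total of at most 6. ∎

**Proof of Theorem 2:** Take $N=(2m)^r$, so that $\ell\le Cr\ln m$. Define

$$M'=\frac1m\sum_i\int f(x,S_{-i})\,dP(x).$$

We first compare $G_\varphi$ with $M'$. Draw $2m$ independent words $Y_i^+,Y_i^-$ from $P$, along with independent uniform signs $\varepsilon_i$. Let $X_i$ be the member of the $i$th pair selected by $\varepsilon_i$, and let $X_i'$ be the other member. Then $m(G_\varphi-M')$ is the conditional expectation, given $S$, of

$$\sum_i\big[f(X_i,S_{-i})-f(X_i',S_{-i})\big]=\sum_i\varepsilon_if(Y_i^+,S_{-i})-\sum_i\varepsilon_if(Y_i^-,S_{-i}).$$

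Condition on the $2m$ words. The presence of an item in $S_{-i}$ is either a literal in some $\varepsilon_j$ with $j\ne i$, or the constant 0. By Lemma 1, each sum on the right satisfies the hypotheses of Theorem 3. Hence

$$\|G_\varphi-M'\|_p\le22\sqrt{p\kappa/m}. \tag{4}$$

Next we compare $M'$ with $M_\varphi$. Let $D(x,S)$ be the number of $i$ with $f(x,S_{-i})\ne f(x,S)$. Then

$$m|M'-M_\varphi|\le\int D(x,S)\,dP(x).$$

Fix $x$. We can generate $S$ by drawing a pool of $2m$ words and taking a uniform random subset, conditioned on its size being $m$. That condition has probability at least $1/(2\sqrt m)$. The number $D(x,S)$ is at most the sensitivity of the circuit in Lemma 1. So Lemma 6, with $p'=p+\ln m$, gives

$$\|D(x,S)\|_p\le(2\sqrt m)^{1/p'}\,Cp'\kappa\le C(p+\ln m)\kappa. \tag{5}$$

Combine Eqs. (4) and (5), using Minkowski's inequality in $x$. Since $|G_\varphi-M_\varphi|\le1$, we may replace $p\kappa/m$ by its square root. We get

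$$\|G_\varphi-M_\varphi\|_p\le C\sqrt{p\kappa/m}+C\kappa\ln m/m.$$

Markov's inequality with $p=2+\ln(1/\delta)$ completes the proof. ∎

Geometric definitions often quantify over points that are not in the sample. An example is "$x$ lies in some unit ball that contains no sample point". Over the reals, such definitions are also covered.

**Corollary 7** *Let $V=\mathbb R^d$. Let $\varphi(x)$ be a first-order formula in the language of ordered fields, with an added predicate for membership in the sample. Its quantifiers may range over all of $\mathbb R$. There are constants $C_\varphi$ and $a_\varphi$ such that, for every $P$, $m\ge2$ and $\delta\in(0,1)$,*

$$\forall^\delta S\qquad|G_\varphi-M_\varphi|\le C_\varphi(\ln m)^{a_\varphi}\sqrt{\ln(2/\delta)/m}.$$

**Proof:** The natural-active collapse theorem of Benedikt and Libkin [2] says that, on nonempty finite samples, such a formula is equivalent to one whose quantifiers range only over the coordinates of sample points. That formula is a query, so Theorem 2 applies. ∎

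Theorem 3 also gives the bound on prediction stated in the introduction.

**Corollary 8** *Let $\nu$ be a distribution on $\{-1,1\}^n$ with entropy at least $n-a$ bits. Let $d\ge2$, $g\ge n\ge2$ and $\gamma>0$. Suppose that each coordinate in a set $J$ can be predicted from the others, with probability at least $\frac12+\gamma$ under $\nu$, by an AND/OR/NOT circuit of depth $d$ with $g$ gates. Then $|J|\le a\,(C\log g)^{d-1}/\gamma^2$.*

**Proof:** Push the negations to the inputs and arrange the gates in layers. The predictors become $(d,1)$-circuits of total size $g^{O(1)}$. Let $Z$ be the number of correct predictions in $J$ minus the number of incorrect ones.

Under the uniform distribution, $Z$ has mean zero. Condition on the coordinates outside $J$ and apply Theorem 3. This gives $\|Z\|_p\le23\sqrt{p|J|\kappa}$ with $\kappa=(C\log g)^{d-1}$, and hence $\ln\mathbb Ee^{\theta Z}\le C\theta^2|J|\kappa$. The variational formula for relative entropy now gives, for all $\theta>0$,

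$$2\gamma|J|\le\mathbb E_\nu Z\le\frac{a\ln2}{\theta}+C\theta|J|\kappa.$$

Optimizing over $\theta$ proves the claim. ∎

For fixed $d$ this is optimal up to a constant factor, provided that $a\ge C\gamma^2$ and the bound is at most $n$. Such circuits can compute the parity of $\Omega((\log g)^{d-1})$ bits. Biasing the parities of $\Theta(a/\gamma^2)$ disjoint groups of that size costs only $a$ bits of entropy.

## 4 LOWER BOUNDS

The power of the logarithm in Theorem 2 is exact.

**Theorem 9** *For each $q\ge1$ there are $r$ and $c>0$ with the following property. For all large $m$ there are a query of depth $q$ and width at most $r$, and a distribution $P$, such that*

$$\Pr\left(|G_\varphi-M_\varphi|\ge c\sqrt{(\ln m)^{q-1}/m}\right)\ge c.$$

Both constructions in this section use $\lfloor\sqrt m\rfloor$ equally likely *helper* words of constant total mass. With probability $1-o(1)$ they all occur in the sample. On that event, a quantifier over any fixed set of at most $\lfloor\sqrt m\rfloor$ objects can be simulated by a quantifier over items, because $\psi$ can read a helper as the name of an object.

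**Proof:** For $q=1$, take a fixed set of mass $1/2$. Now let $d=q-1\ge1$. In this proof, constants may depend on $q$. We place copies of a Sipser function [22] on a design of the kind used by Nisan and Wigderson [20].

*The tree.* Let $L=\lfloor(\log_2m)/(10d)\rfloor$, and consider a tree of height $d$. Its leaves are *active* independently with probability $\pi_0=1/2$. An internal node is active when none of its children is. A node at height $j$ has $b_j$ children, where $b_j$ is the least integer with

$$\pi_j:=(1-\pi_{j-1})^{b_j}\le2^{-L}.$$

Then $\pi_j\ge2^{-L-1}$ and $b_j\pi_{j-1}=\Theta(L)$.

A leaf is *pivotal* for a node if changing that leaf changes the node. Let $I_j$ be the expected number of pivotal leaves for a node at height $j$. We have $I_0=1$ and

$$\frac{I_j}{\pi_j}=\frac{b_j\pi_{j-1}}{1-\pi_{j-1}}\cdot\frac{I_{j-1}}{\pi_{j-1}},\qquad\text{so}\qquad\frac{I_d}{\pi_d}=\Theta(L^d). \tag{6}$$

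The tree has $W\le m^{1/10+o(1)}$ leaves. Each is pivotal for the root with probability $\iota=I_d/W=o(1)$. Put $\Delta=\lfloor1/(2\iota)\rfloor$, so that $\Delta\le m^{1/5+o(1)}$.

*The distribution.* Let $\eta<1/2$ be a small constant, to be fixed later. Choose a prime $s$ such that $n=Ws$ lies in $[\eta m/2,\eta m]$. The *sites* are the $n$ elements of $\{1,\dots,W\}\times\mathbb Z_s$. A *line* is a set

$$\{(u,\alpha+\beta u):1\le u\le W\},\qquad\alpha\in\mathbb Z_s,\quad1\le\beta\le\Delta.$$

Each site lies on $\Delta$ lines. For large $m$ we have $s>\max(W,\Delta)$, so two lines share at most one site.

Give each site mass $\lambda/m$, where $\lambda=\ln2$. Give the helpers total mass $1/4$, and put the remaining mass on one further word. Let $c_x$ be the count of site $x$, and let $o_x=1\{c_x\ge1\}$. On each line place a copy of the tree. Its leaf $u$ is active when $o_x=1$ for the site $x$ of that line with first coordinate $u$.

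*The query.* Let $J_x$ be the number of lines through $x$ for whose root $x$ is pivotal. Let $f_x=1\{J_x\ge1\}$, which does not depend on $c_x$. The query says that $x$ is a site and $f_x=1$.

We check its depth. A leaf is inactive when no item carries its site, which takes one universal quantifier. By induction, inactivity at height $j\ge1$ takes $j$ blocks beginning with $\exists$. A leaf is pivotal for the root when all siblings of the nodes on its path are inactive. This takes $d$ blocks beginning with $\forall$. One more existential quantifier chooses the slope. So the depth is $q$, and the width depends only on $q$. When all helpers occur,

$$m(G_\varphi-M_\varphi)=Z:=\sum_x(c_x-\lambda)f_x.$$

*The second moment.* Suppose first that the $c_x$ are independent Poisson variables with mean $\lambda$. Then the $o_x$ are fair bits, and $J_x$ is binomial with parameters $\Delta$ and $\iota$. Define

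$$H=(-1)^d\cdot\#\{\text{lines with an active root}\}-\Delta\iota\sum_xo_x.$$

As a function of $o_x$, the variable $H$ has slope $J_x-\Delta\iota$. Since $\mathbb E[(c_x-\lambda)o_x]=\lambda/2$,

$$\mathbb E[ZH]=\frac\lambda2\sum_x\mathbb E\big[f_x(J_x-\Delta\iota)\big]=\frac\lambda2\sum_x\Delta\iota\,\Pr(J_x=0)\ge\frac{\lambda n}{16}.$$

The subtraction in $H$ removes the degree-one Fourier part of each root. The parts of degree at least two are orthogonal for different lines, because lines share at most one site. There are $s\Delta$ lines, so by Eq. (6),

$$\operatorname{Var}H\le s\Delta\pi_d\le\frac{n\pi_d}{2I_d}=O(n/L^d).$$

As $\mathbb EZ=0$, the Cauchy-Schwarz inequality gives $\mathbb EZ^2=\Omega(nL^d)$.

*The fourth moment.* Put $\varepsilon_x=2o_x-1$. Then $\mathbb E[c_x\mid o_x]-\lambda=\lambda\varepsilon_x$, so

$$Z=\lambda\sum_x\varepsilon_xf_x+\sum_x\big(c_x-\mathbb E[c_x\mid o_x]\big)f_x.$$

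The $f_x$ have $(q,1)$-circuits of polynomial size in the signs. By Theorem 3, the first sum has $L_4$ norm $O(\sqrt{nL^d})$. Given the $o_x$, the second sum has independent centered terms with bounded fourth moments, so its norm is $O(\sqrt n)$.

The Paley-Zygmund inequality now shows that $|Z|=\Omega(\sqrt{nL^d})$ with probability at least some $c_0>0$ that does not depend on $\eta$.

*The fixed sample size.* The binomial law with parameters $m,\theta$ is within total variation distance $\theta$ of the Poisson law with the same mean [1]. The sites have total mass at most $\eta$, and given their total count, the site counts have the same law in both models. So the two laws of the site counts are within distance $\eta$. Taking $\eta=c_0/3$ completes the proof. ∎

One may ask whether a different estimator avoids the logarithms, or handles richer definitions. In general it cannot.

**Theorem 10**

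*(i) For each integer $a\ge1$ and all large $m$, there is a query of depth and width $O(a)$ with the following property. For every estimator $\hat M(S)$ there is a distribution under which $|\hat M-M_\varphi|\ge(\ln m)^a/\sqrt m$ with probability at least $1/3$.*

*(ii) For each $m$ there is a set, defined using a count, a sum and a product over the sampled words, with the following property. For every estimator of its mass there is a distribution under which the error is at least $1/8$ with probability at least $1/2$.*

**Proof:** The construction uses Shamir's secret sharing [21]. Let $s$ be a prime and let $b=\lceil4m/s\rceil$. Apart from helpers, the words are triples $(j,u,v)$. Here $j\le b$ is called the *cell*, $u\in\mathbb F_s$, and $v=(v_0,\dots,v_s)\in\mathbb F_s^{s+1}$.

Let $U_j$ be the set of values of $u$ that occur in cell $j$ of the sample, and let $n_j=|U_j|$. Under the distributions below, each $u'\in U_j$ occurs with only one vector, which we call $v(u')$. Our set consists of the words $(j,u,v)$ such that

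$$v_{n_j}=\sum_{u'\in U_j}v_{n_j}(u')\prod_{u''\in U_j\setminus\{u'\}}\frac{u-u''}{u'-u''}. \tag{7}$$

In other words, coordinate $n_j$ of the word agrees with the polynomial that interpolates its cell.

Choose the distribution at random. Independently for each $j\le b$ and $0\le n\le s$, take a fair bit $\tau_{j,n}$ and let

$$h_{j,n}(u)=\tau_{j,n}u^n+(\text{a uniform random polynomial of degree less than }n).$$

Spread mass $1/2$ evenly over the $bs$ words $(j,u,(h_{j,n}(u))_n)$, and give the rest to the helpers.

The sampled pairs $(j,u)$ are independent of the polynomials. The values of $h_{j,n}$ at $n$ distinct points are uniform, whatever $\tau_{j,n}$ is. So, given the sample, the bits $\tau_{j,n_j}$ are still independent and fair.

If $\tau_{j,n_j}=0$, all $s$ supported words of cell $j$ satisfy Eq. (7). If $\tau_{j,n_j}=1$, only the $n_j$ sampled ones do. The mass of the set is therefore

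$$\frac12-\sum_{j=1}^b\tau_{j,n_j}\,\frac{s-n_j}{2bs}. \tag{8}$$

For (ii), take $s\ge4m$, so that $b=1$. Given the sample, the mass takes two equally likely values that differ by at least $3/8$. Averaging over the random distribution proves the claim.

For (i), take $s$ between $(\ln m)^{2a+1}$ and twice that number. Since $\sum_jn_j\le m$, at least $b/2$ cells have $n_j\le s/2$. Their coefficients in Eq. (8) are at least $1/(4b)$.

By Erdős's Littlewood-Offord inequality [8], a sum of $k$ fair bits with coefficients at least $\theta$ lies in a given half-open interval of length $\theta$ with probability at most $1/\sqrt k$. Hence every estimator has error $\Omega(b^{-1/2})$ with conditional probability at least $1/2$. For large $m$ this error exceeds $(\ln m)^a/\sqrt m$.

It remains to express Eq. (7) as a query when all helpers occur. We need the count $n_j$, the product and the sum. Each combines at most $s$ values from $\{0,\dots,s\}$. Arrange each in a tree of fan-in $F=\lfloor\sqrt{\ln m}\rfloor$, whose height is $O(a)$.

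A node has a given value exactly when there exists a tuple of $F$ values that combine to it and such that, for every child, the listed value is correct. There are $(s+1)^F=o(\sqrt m)$ tuples, so helpers can name them. Each level of a tree thus costs two quantifiers. Membership in $U_j$ and the value of $v_{n_j}(u')$ each cost one more. The resulting query has depth and width $O(a)$. The event that some helper is missing costs only $o(1)$ in probability. ∎

Theorems 2 and 10 determine the power of $\ln m$ needed by the best estimator at depth $q$ only up to a constant factor. We do not know whether it equals the power $(q-1)/2$ of the Good-Turing estimator.
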